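\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\Hu}{H^{1}(\Omega)}
\newcommand{\Huz}{H^{1}_{0}(\Omega)}
\newcommand{\Ld}{L^{2}(\Omega)}
\newcommand{\U}{\mathcal U}
\newcommand{\Ub}{\overline{\mathcal U}}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\Xb}{\overline X}
\newcommand{\PP}{(\mathcal P)}
\newcommand{\PB}{(\overline{\mathcal P})}

\begin{document}
\title{\textbf{Existence of optimal obstacles on domains of class $C^{1,\alpha}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an elliptic obstacle problem with a source term, controlled by an obstacle $\varphi\in H^2\cap H^1_0$ with cost $\|\Delta\varphi\|_{L^2}^2$. Let $\Omega$ be a bounded $C^{1,\alpha}$ domain in dimension two or three, with unit normal $N$. We prove that an optimal obstacle exists for all data if and only if
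$\inf\{\|1-v\|_{\Hu}\mid vN\in H^{1/2}(\partial\Omega)\}$ is attained. One with $\Delta\varphi\in H^1_0$ exists for all data if and only if $N\in H^{1/2}(\partial\Omega)$, which holds when $\alpha>1/2$. We construct a planar $C^{1,1/2}$ domain, smooth except at one point, on which there is no optimal obstacle for the Laplacian with source $0$ and target $1$.
\end{abstract}

\noindent{\small\textbf{AMS Classification:} 49J40, 49J20, 35J40, 35B65.}

\section{Introduction}

In obstacle control one designs the support of a membrane so that the membrane comes close to a given profile. A cost on the derivatives of the obstacle is meant to give compactness. The cost $\|\Delta\varphi\|^2_{\Ld}$ gives compactness in the weak topology of $H^2(\Omega)$ only when
\begin{equation}\label{coer}
\|\varphi\|_{H^2(\Omega)}\le C\|\Delta\varphi\|_{\Ld},\qquad\forall\varphi\in H^2(\Omega)\cap\Huz,
\end{equation}
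and this inequality depends on the boundary.

Adams, Lenhart and Yong \cite{ALY}, Adams and Lenhart \cite{AL}, and Ito and Kunisch \cite{IK} work with $H^1$ obstacles. Bergounioux and Lenhart \cite{BL} use $H^2$ obstacles. Ghanem \cite{Gh} treats the problem considered here. His Theorem 3.4 gives an optimal obstacle $\varphi^*$, and his Theorem 4.3 gives an optimality system with the regularity $\Delta\varphi^*\in\Huz$. Both are stated for Lipschitz domains, but the proofs use \eqref{coer}. We ask how rough the boundary can be for these two results to hold.

Inequality \eqref{coer} is known for convex domains, $C^{1,1}$ domains and polygons \cite{Gr}, under an outer ball condition \cite{Ad}, and under smallness conditions of multiplier or capacitary type \cite{MS,ACCFM}. In the opposite direction, Filonov \cite{Fi} found a $C^{1,1/2}$ domain on which $H^2\cap H^1_0=H^2_0$; see also Costabel \cite{Co}. Their idea, which we use, is that a rough normal forces normal derivatives to vanish. Nazarov and Sweers \cite{NS} showed that at a concave corner the hinged plate problem does not split into two Dirichlet problems.

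We give conditions that are necessary and sufficient, for bounded $C^{1,\alpha}$ domains in dimension two or three and without constraints on the control. They involve one variational problem,
\begin{equation}\label{kappa}
\kappa(\Omega):=\inf_{v\in X}\|1-v\|_{\Hu},\qquad
X:=\{v\in\Hu\mid vN\in H^{1/2}(\partial\Omega)^n\}.
\end{equation}
\begin{itemize}
\item An optimal obstacle exists for all data if and only if the infimum is attained (Theorem \ref{thex}).
\item The solutions of the relaxed problem satisfy $\Delta\varphi\in\Huz$ for all data if and only if the infimum is zero (Theorem \ref{threg}).
\item Hence existence and regularity both hold for all data if and only if $N\in H^{1/2}(\partial\Omega)^n$. For a $C^{1,\alpha}$ Jordan curve, this means that it is a Weil--Petersson curve.
\end{itemize}
All four combinations of the first two properties occur among planar $C^{1,1/2}$ domains (Theorem \ref{thexam}). So the two theorems of \cite{Gh} fail on some Lipschitz domains, and the range $\alpha>1/2$ is sharp. On the other hand, existence and regularity hold on some domains where \eqref{coer} is false. We do not classify domains that are only Lipschitz.

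The main tool is a boundary Harnack inequality. It compares a plate that is clamped on a very irregular part of the boundary, and hinged on the rest, with the solution of a second order mixed problem.

Section 2 states the problem and the known results that we need. Section 3 identifies the relaxed problem and derives its optimality system. Section 4 proves the boundary Harnack inequality, and Section 5 contains the main theorems and the examples.

\section{Optimal control problem}

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected open set of class $C^{1,\alpha}$, $0<\alpha<1$. We write $N$ for the outer unit normal and $d$ for the distance to $\partial\Omega$. The norm and inner product of $\Ld$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the duality between $H^{-1}(\Omega)$ and $\Huz$. For $x_0\in\partial\Omega$ we set
\[
\|v\|_{x_0,r}:=r^{-n/2}\|v\|_{L^2(\Omega\cap B_r(x_0))}.
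\]
As in \cite{Gh}, let
\[
a(u,v):=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_iu\,\partial_jv+\sum_ia_i\partial_iu\,v+a_0uv\Big)dx,
\qquad \langle Au,v\rangle:=a(u,v),
\]
and assume that
\begin{equation}
\begin{cases}
a_{ij}\in C^{0,1}(\bar\Omega),\quad a_i,a_0\in L^\infty(\Omega),\quad a_0\ge0,\\
(a_{ij})\text{ is uniformly elliptic, and }a\text{ is coercive on }\Huz.
\end{cases}\tag{$\mathbf H$}
\end{equation}
For $f\in\Ld$ and $\varphi\in\Huz$, the state $y=\T(\varphi)\in\Huz$ is the solution of
\[
y\ge\varphi,\qquad a(y,v-y)\ge(f,v-y),\quad\forall v\in\Huz,\ v\ge\varphi .
\]
Given $z\in\Ld$ and $\nu>0$, and with $\U:=H^2(\Omega)\cap\Huz$, the problem is
\begin{equation}
\min\Big\{J(\varphi):=\tfrac12\|\T(\varphi)-z\|^2+\tfrac\nu2\|\Delta\varphi\|^2,\ \varphi\in\U\Big\}.\tag{$\mathcal P$}
\end{equation}
``For all data'' means for all such $A$, $f$, $z$ and $\nu$. We use three groups of known results.

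\medskip\noindent\emph{The Dirichlet problem} \cite{GT,Wi}. Let $G:=(-\Delta)^{-1}:H^{-1}(\Omega)\to\Huz$ and $e:=G1$. Then $e\in C^{1,\alpha}(\bar\Omega)$, $|\nabla e|\ge c>0$ near $\partial\Omega$, and
\[
cd\le e\le Cd,\qquad |D^2e|\le Cd^{\alpha-1}.
\]
By Hopf's lemma, every nonnegative superharmonic function other than $0$ is bounded below by a positive multiple of $d$. The usual Green function bounds (obtained by conformal mapping when $n=2$) imply
\begin{equation}\label{green}
0\le G(x,x')\le C\,d(x)^{1/3}|x-x'|^{5/3-n}.
\end{equation}

\noindent\emph{Traces} \cite[Section 6]{GM}. A function $g\in L^2(\partial\Omega)$ is the normal derivative of an element of $\U$ if and only if $gN\in H^{1/2}(\partial\Omega)^n$.

\medskip\noindent\emph{The obstacle problem} \cite{Ro,Mi}. The map $\T$ is Lipschitz on $\Huz$, and $\xi:=f-Ay$ is a nonpositive measure carried by $\{y=\varphi\}$. If $A\varphi\in\Ld$, the Lewy--Stampacchia inequality gives $\xi\in\Ld$. Define the cone
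\[
\mathcal C:=\{v\in\Huz\mid v\ge0\text{ quasi-everywhere on }\{y=\varphi\},\ \langle\xi,v\rangle=0\}.
\]
For $k\in H^{-1}(\Omega)$ let $\Pi k\in\mathcal C$ solve $a(\Pi k,v-\Pi k)\ge\langle k,v-\Pi k\rangle$ for all $v\in\mathcal C$. By Mignot's theorem, the directional derivative of $\T$ at $\varphi$ in the direction $\psi$ exists in $\Huz$ and equals $\psi+\Pi(-A\psi)$.

\section{Relaxation of problem $\PP$}
\subsection{Closure of the set of controls}

Consider the Hilbert spaces
\[
\V:=\{\varphi\in\Huz\mid\Delta\varphi\in\Ld\},\qquad
\W:=\{v\in\Hu\mid d\,|D^2v|\in\Ld\},
\]
where $\V$ has the norm $\|\Delta\varphi\|$ and $\W$ has its natural norm. Let $\Ub$ be the closure of $\U$ in $\V$, and let $\Xb$ be the closure of $X$ in $\Hu$.

The first lemma is an $L^2$ counterpart of the gain of one derivative for quotients of harmonic functions, due to De Silva and Savin \cite{DS1}.

\begin{lem}\label{iso}
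The map $v\mapsto ev$ is an isomorphism from $\W$ onto $\V$.
\end{lem}

\begin{proof}
The map is injective, and it is bounded because
\begin{equation}\label{prod}
\Delta(ev)=e\Delta v+2\nabla e\cdot\nabla v-v .
\end{equation}
By density it suffices to prove $\|Gg/e\|_\W\le C\|g\|$ for $g\in\mathscr D(\Omega)$.

For small $\tau>0$ the set $D=\{e>\tau\}$ is smooth. Let $u\in H^1_0(D)$ solve $-\Delta u=g$, and put $h=e-\tau$ and $v=u/h\in C^\infty(\bar D)$. The integrals below are over $D$, and the constants do not depend on $\tau$. We have $|\nabla h|^2+h\ge c$ and $h|D^2h|\le Ch^\alpha$. From $\int|\nabla u|^2=\int(h^2|\nabla v|^2+hv^2)$ and $v\nabla h=\nabla u-h\nabla v$ we get
\begin{equation}\label{low}
\int(v^2+h^2|\nabla v|^2)\le C\|g\|^2 .
\end{equation}
Put $\ell=\nabla h\cdot\nabla v$, so that $h\Delta v+2\ell=v-g$. The vector fields
\[
h^2(\Delta v\,\nabla v-D^2v\,\nabla v)+2h\ell\,\nabla v\qquad\text{and}\qquad h|\nabla v|^2\nabla h
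\]
vanish on $\partial D$. Integrating their divergences gives
\begin{align*}
\int\big(h^2|D^2v|^2+2\ell^2\big)&=\int\big((v-g)^2+2h\,D^2h(\nabla v,\nabla v)\big),\\
\int|\nabla h|^2|\nabla v|^2&=\int\big(h|\nabla v|^2-2h\,D^2v(\nabla h,\nabla v)\big).
\end{align*}
By Young's inequality and \eqref{low},
\[
\int\big(|\nabla v|^2+h^2|D^2v|^2\big)\le C\|g\|^2+C\int h^\alpha|\nabla v|^2 .
\]
Since $Ch^\alpha\le\frac12+C'h^2$, \eqref{low} bounds the left side by $C\|g\|^2$. As $\tau\to0$, $u\to Gg$ in $\Huz$, and we conclude by lower semicontinuity on compact subsets.
\end{proof}

We call a subspace $Y\subset\Hu$ \emph{solid} if the conditions $v\in Y$, $\phi\in\Hu$ and $|\phi|\le|v|$ a.e.\ on $\partial\Omega$ imply $\phi\in Y$. A solid space contains $\Huz$, and it is stable under truncation and under multiplication by Lipschitz functions.

\begin{lem}\label{solid}
The spaces $X$ and $\Xb$ are solid, and
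\[
\U=e\,(\W\cap X),\qquad \Ub=e\,(\W\cap\Xb).
\]
\end{lem}

\begin{proof}
Let $X_0=\{v\in\Hu\mid v|D^2e|\in\Ld\}$. By Hardy's inequality $X_0$ contains $\Huz$. It is solid, because $|\phi|\le|v|+(|\phi|-|v|)^+$ in $\Omega$. Expanding $D^2(ev)$ and using Lemma \ref{iso}, we obtain $\U=e(\W\cap X_0)$.

We show that $X_0=X$. If $v\in X_0$, then $v\nabla e/|\nabla e|$ is of class $H^1$ near $\partial\Omega$ and has trace $-vN$, so $v\in X$. If $v\in X$, its trace is the normal derivative of some $e\tilde v\in\U$, with $\tilde v\in\W\cap X_0$. The field $e\nabla\tilde v$ belongs to $\Huz^n$, so $v=\tilde v\,\partial_Ne$ on $\partial\Omega$. Thus $|v|\le C|\tilde v|$ there, and $v\in X_0$.

Let $v_k\in X$ converge to $v$ in $\Hu$. If $|\phi|\le|v|$ on $\partial\Omega$, the functions $\max(-|v_k|,\min(\phi,|v_k|))\in X$ converge to a function with the same trace as $\phi$. Hence $\Xb$ is solid.

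Suppose in addition that $v\in\W$, and let $h_k$ be the harmonic function with the trace of $v_k-v$. Interior estimates give $\|h_k\|_\W\le C\|h_k\|_{\Hu}\to0$, and $v+h_k\in\W\cap X$. So $\W\cap X$ is dense in $\W\cap\Xb$, and Lemma \ref{iso} gives the formula for $\Ub$.
\end{proof}

\subsection{Optimality conditions for the relaxed problem}

We introduce
\begin{equation}
\min\{J(\varphi),\ \varphi\in\Ub\}.\tag{$\overline{\mathcal P}$}
\end{equation}
The embedding $\V\subset\Huz$ is compact, so $\PB$ has a solution. Since $J$ is continuous on $\V$, the two problems have the same infimum. \emph{The solutions of $\PP$ are therefore the solutions of $\PB$ that belong to $\U$.}

The relations \eqref{sys1} and \eqref{sys2} below come from Mignot's argument \cite{Mi}. We also need the decay estimate \eqref{decay}.

\begin{theo}\label{opt}
Let $\varphi$ solve $\PB$, and let $y=\T(\varphi)$ and $\xi=f-Ay$. There exist $p\in\Huz$ and a finite measure $\mu\in H^{-1}(\Omega)$ such that
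\begin{gather}
A^*p+\mu=y-z,\qquad\langle\mu,y-\varphi\rangle=\langle\xi,p\rangle=0,\qquad\langle\mu,p\rangle\ge0,\label{sys1}\\
(\nu\Delta\varphi-G\mu,\Delta\psi)=0,\qquad\forall\psi\in\Ub.\label{sys2}
\end{gather}
Moreover, for some $\beta\in(0,\alpha]$ and $C>0$,
\begin{equation}\label{decay}
\|G\mu\|_{x_0,r}\le Cr^\beta,\qquad\forall x_0\in\partial\Omega,\ 0<r\le1.
\end{equation}
\end{theo}

\begin{proof}
For all $\psi\in\Ub$, optimality gives
\[
(y-z,\psi+\Pi(-A\psi))+\nu(\Delta\varphi,\Delta\psi)\ge0 .
\]
Using $\pm\psi$, we see that $\psi\mapsto-\nu(\Delta\varphi,\Delta\psi)$ is continuous for the norm of $\Huz$. As $\Ub$ is dense in $\Huz$, it extends to some $\mu\in H^{-1}(\Omega)$. This proves \eqref{sys2}.

Define $p$ by $A^*p=y-z-\mu$. By density, and with $k=-A\psi$, the inequality becomes
\[
(y-z,\Pi k)\ge\langle k,p\rangle,\qquad\forall k\in H^{-1}(\Omega).
\]
If $k$ lies in the polar cone of $\mathcal C$, then $\Pi k=0$. Hence $p\in\mathcal C$. If $k=Av$ with $v\in\mathcal C$, then $\Pi k=v$. Hence $\langle\mu,v\rangle\ge0$ on $\mathcal C$. Since $\pm(y-\varphi)\in\mathcal C$, we obtain \eqref{sys1}.

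Let $0\le\phi\in\mathscr D(\mathbb R^n)$. The functions $v=\pm\phi\min(p^\pm/\varepsilon,1)$ belong to $\mathcal C$, so $a(v,p)\le(y-z,v)$. Differentiating the truncation produces two terms in $a(v,p)$. The second order term is nonnegative, and the first order term is bounded by $C\int_{\{0<|p|<\varepsilon\}}|\nabla p|$, which tends to $0$. In the limit,
\[
\mu_\pm(\phi):=((y-z)^\pm,\phi)-a(\phi,p^\pm)\ge0 .
\]
So $\mu_\pm$ are finite nonnegative measures supported in $\bar\Omega$, and $\mu=\mu_+-\mu_-$ in $\Omega$.

The weak maximum principle gives $p^\pm\le(A^*)^{-1}|y-z|$. The last function is H\"older continuous on $\bar\Omega$ \cite[Theorems 8.15 and 8.29]{GT}. Thus $p^\pm\le Cd^\beta$ for some $0<\beta\le\min(\alpha,1/4)$. Take for $\phi$ a cutoff between $B_r(x_0)$ and $B_{2r}(x_0)$. Since $a(\phi,p^\pm)=(A\phi,p^\pm)$ and $|A\phi|\le Cr^{-2}$,
\[
\mu_\pm(B_r(x_0))\le C(r^{n/2}+r^{n-2+\beta})\le Cr^{n-2+\beta}.
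\]
By \eqref{green}, Minkowski's inequality and summation over dyadic annuli,
\[
\|G\mu\|_{x_0,r}\le Cr^{1/3}\int_\Omega(r+|x-x_0|)^{5/3-n}\,d|\mu|(x)\le Cr^\beta.\qedhere
\]
\end{proof}

\section{A boundary Harnack inequality}
\subsection{The comparison function}

Let $\sigma$ be the orthogonal projection of $1$ onto $\Xb$ in $\Hu$, that is
\begin{equation}\label{sigma}
\sigma\in\Xb,\qquad(\nabla\sigma,\nabla\phi)=(1-\sigma,\phi),\quad\forall\phi\in\Xb .
\end{equation}
\emph{The infimum \eqref{kappa} is attained if and only if $\sigma\in X$.} Truncation shows that $0\le\sigma\le1$. So $\sigma$ is superharmonic and not zero, and $\sigma\ge cd$. By \eqref{prod} and Lemmas \ref{iso} and \ref{solid}, $e\sigma\in\Ub$.

Fix $x_0\in\partial\Omega$. For small $r$ we write $\|\cdot\|_r=\|\cdot\|_{x_0,r}$ and
\[
s(r):=\sigma(x_0-rN(x_0)).
\]
No constant in this section depends on $x_0$. Since $0\le-\Delta\sigma\le C\sigma/d$, the function $\sigma$ satisfies Harnack's inequality uniformly on the balls $B_{d(x)/2}(x)$. In particular $s(\theta r)\ge c_\theta s(r)$ for $0<\theta<1$. We also have
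\begin{equation}\label{carl}
cr\le s(r)\le1,\qquad\sup_{\Omega\cap B_r(x_0)}\sigma\le Cs(r).
\end{equation}
To prove the last estimate, test \eqref{sigma} with $\phi\min(\sigma/\varepsilon,1)$. This gives $(\nabla\sigma,\nabla\phi)\le(1,\phi)$ for all Lipschitz $\phi\ge0$, so $\sigma$ is a subsolution of the Neumann problem. Harnack chains give $\sigma\le C(r/d)^ms(r)$ in $\Omega\cap B_{2r}(x_0)$ for some $m\ge1$. After flattening and reflection, the local maximum principle with exponent $1/(2m)$ bounds the supremum by $C(s(r)+r^2)\le Cs(r)$.

\medskip\noindent\emph{Local coordinates.} Choose axes with $x_0=0$ and $N(x_0)=(0,\dots,0,-1)$, and set
\[
\eta=(\eta',t):=\frac4r\Big(x_1,\dots,x_{n-1},\frac{e(x)}{|\nabla e(0)|}\Big).
\]
Let $B^+_\rho=\{|\eta|<\rho,\ t>0\}$ and $\eta_0=(0,\frac12)$. For small $r$, the set $B_1^+$ corresponds to a subset of $\Omega\cap B_{r/3}(x_0)$, and $B^+_{5\theta}$ contains $\Omega\cap B_{\theta r}(x_0)$ for $\theta\le1/5$. On these half balls, derivatives and integrals refer to $\eta$. We put
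\[
|\phi|_\W^2:=\int_{B_1^+}\big(\phi^2+|\nabla\phi|^2+t^2|D^2\phi|^2\big),
\]
\[
L\phi:=\frac{r\,\Delta_x(e\phi)}{4|\nabla e(0)|},\qquad L_0\phi:=\Delta(t\phi)=t\Delta\phi+2\partial_t\phi .
\]
We have $\frac r4D_x\eta=I+O(r^\alpha)$, and $r\Delta_x\eta$ and $rd\,D_x^2\eta$ are bounded. Hence $dx=(r/4)^nj\,d\eta$ with $j=1+O(r^\alpha)$, and \eqref{prod} gives
\begin{equation}\label{pert}
\|L\phi-L_0\phi\|_{L^2(B_1^+)}\le Cr^\alpha|\phi|_\W .
\end{equation}
Let $Z$ be the space of elements of $\Xb$ that vanish outside $B_1^+$. By Lemma \ref{iso}, Poincar\'e's inequality and \eqref{pert}, for small $r$,
\begin{equation}\label{flatco}
|\phi|_\W\le C\|L\phi\|_{L^2(B_1^+)}\le C'\|L_0\phi\|_{L^2(B_1^+)},\qquad\forall\phi\in Z\cap\W .
\end{equation}

A function $h$ is a \emph{model solution} in $B_\rho^+$ if $\chi h\in Z$ for all $\chi\in\mathscr D(\{|\eta|<\rho\})$, and $\int\nabla h\cdot\nabla\phi=0$ for all $\phi\in Z$ with compact support in $\{|\eta|<\rho\}$. Model solutions are harmonic in $B_\rho^+$.

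\begin{lem}\label{sig0}
For small $r$ there is a model solution $\sigma_0\ge0$ in $B_1^+$ such that
\[
\|\sigma-\sigma_0\|_{H^1(B_1^+)}\le Cr^\alpha s(r),\quad \|\sigma_0\|_{H^1(B_1^+)}\le Cs(r),\quad\sigma_0(\eta_0)\ge cs(r).
\]
\end{lem}

\begin{proof}
Caccioppoli's inequality and \eqref{carl} give $\|\sigma\|_{H^1(B_1^+)}\le Cs(r)$. Let $\sigma_0$ minimize $\int_{B_1^+}|\nabla\cdot|^2$ on $\sigma+Z$. Testing with $\sigma_0^-\in Z$ shows that $\sigma_0\ge0$. By \eqref{sigma},
\[
\Big|\int\nabla\sigma\cdot\nabla\phi\Big|\le C(r^\alpha s(r)+r^2)\|\phi\|_{H^1(B_1^+)},\qquad\forall\phi\in Z .
\]
The choice $\phi=\sigma-\sigma_0$ gives the first two estimates. The third follows from the mean value property, since $\sigma\ge cs(r)$ on $\{|\eta-\eta_0|<1/4\}$.
\end{proof}

\subsection{The flat problem}

The next lemma is the boundary Harnack principle for slit domains \cite{DS2}, proved with the quadratic barrier of \cite{ACS}. We give the argument because our Dirichlet condition need not be carried by a closed set.

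\begin{lem}\label{bhp}
Let $h$ and $h_0$ be model solutions in $B_1^+$, with $h_0\ge0$ and $h_0(\eta_0)=1$. Put $m=\|h\|_{L^2(B^+_{3/4})}$. There is $\lambda\in\mathbb R$ such that
\[
|\lambda|\le Cm,\qquad|h-\lambda h_0|\le Cm|\eta|^\gamma h_0\quad\text{in }B^+_{1/8},
\]
where $C$ and $\gamma\in(0,1)$ depend only on $n$.
\end{lem}

\begin{proof}
Testing with $\phi\min(h^\pm/\varepsilon,1)$ shows that the even extension of $|h|$ is subharmonic. Therefore $\sup_{B^+_{1/2}}|h|\le Cm$. As in \eqref{carl}, we also have $\sup_{B^+_{1/2}}h_0\le Ch_0(\eta_0)$. We claim that
\begin{equation}\label{claim}
|h|\le C\,\frac{\sup_{B^+_{1/2}}|h|}{h_0(\eta_0)}\,h_0\qquad\text{in }B^+_{1/8}.
\end{equation}
We may assume that the supremum is $1$. For $q\in\mathbb R^{n-1}$ with $|q|<1/8$, let
\[
Q=\{|\eta'-q|<\tfrac14,\ 0<t<\tfrac14\}\subset B^+_{1/2},\qquad P=32\big(|\eta'-q|^2-(n-1)t^2\big).
\]
On the side of $Q$ we have $P\ge1$ for $t\le1/8$. On $\bar Q\cap\{t\ge1/8\}$ we have $P\ge-4$ and $h_0\ge c$. So for $K=5/c$ the function $Kh_0-h+P$ is nonnegative on the side and the top of $Q$.

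Let $\phi$ be its negative part in $Q$, extended by zero. On $\{t=0\}$ we have $P\ge0$, hence $\phi\le|Kh_0-h|$, and $\phi\in Z$ by solidity. Also $\int\nabla P\cdot\nabla\phi=0$, since $P$ is harmonic and even in $t$. Testing with $\phi$ gives $\phi=0$. On the axis $\eta'=q$ this yields $h\le Kh_0$. The same holds for $-h$, and \eqref{claim} follows.

Now suppose that $\lambda_1h_0\le h\le\lambda_2h_0$ in $B_\rho^+$, with $\lambda_1<\lambda_2$. One of the nonnegative model solutions $h-\lambda_1h_0$ and $\lambda_2h_0-h$, say $h_1$, is at least $\frac12(\lambda_2-\lambda_1)h_0$ at $\rho\eta_0$. Apply \eqref{claim} at scale $\rho$, with $(h_0,h_1)$ in place of $(h,h_0)$. We get $h_1\ge c(\lambda_2-\lambda_1)h_0$ in $B^+_{\rho/8}$. So the oscillation of $h/h_0$ decreases by the factor $1-c$ from $B_\rho^+$ to $B^+_{\rho/8}$, and iteration proves the lemma.
\end{proof}

We pass from order four to order two by a formula related to the classical reflection of biharmonic functions \cite{Du}.

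\begin{lem}\label{red}
Let $v\in L^2(B_1^+)$ satisfy $\nabla v,\ tD^2v\in L^2(B_\rho^+)$ for all $\rho<1$, and assume that $tv$ is biharmonic. Set $\mathcal Rv:=v-\frac12t^2\Delta v$. Then $\mathcal Rv$ is harmonic, $v-\mathcal Rv$ is smooth up to $\{t=0\}$ and vanishes there, and
\begin{gather}
|v-\mathcal Rv|\le Ct^2\|v\|_{L^2(B_1^+)}\qquad\text{in }B^+_{3/4},\label{red1}\\
\int L_0v\,L_0\phi=2\int\nabla\mathcal Rv\cdot\nabla\phi\label{red2}
\end{gather}
for all $\phi\in\W$ with compact support in $\{|\eta|<1\}$.
\end{lem}

\begin{proof}
The function $L_0v$ is harmonic and $\mathcal Rv=\partial_t(tv)-\frac t2L_0v$. Hence $\mathcal Rv$ is harmonic, and $U:=tv-t\mathcal Rv=\frac12t^3\Delta v$ is biharmonic. Interior estimates for $tv$, on balls of radius comparable to $t$, give $\|U\|_{L^2(B^+_\rho)}\le C_\rho\|v\|_{L^2(B_1^+)}$.

Suppose first that $v$ is smooth up to $\{t=0\}$. Then $U$ vanishes there together with its derivatives of order one and two. Its odd extension is therefore biharmonic, and all its derivatives are locally bounded by $C\|v\|_{L^2(B_1^+)}$. Taylor's formula gives \eqref{red1}. On $\{t=0\}$ we have $L_0v=2\partial_tv=2\partial_t\mathcal Rv$. By Green's formula, both sides of \eqref{red2} equal $-2\int_{\{t=0\}}\phi\,\partial_tv$.

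In general, mollify $v$ in the variables $\eta'$. All tangential derivatives of $tv_\varepsilon$ are of class $H^2$ on smaller half balls. By the equation, $tv_\varepsilon$ is smooth up to $\{t=0\}$, and so is $v_\varepsilon$. The bounds above show that $U_\varepsilon$ converges locally with all its derivatives, and we pass to the limit.
\end{proof}

\subsection{The curved problem}

The main result of this section follows from a Campanato iteration in which every error is measured against $s(r)$.

\begin{theo}\label{key}
Let $0<\beta\le\alpha$. There are $r_0,C>0$, depending only on $\Omega$ and $\beta$, with the following property. Let $\varphi=ev\in\Ub$, $w\in\Ld$, $0<R\le r_0$ and $M\ge0$. Assume that $\|w\|_r\le Mr^\beta$ for $r\le R$, and that
\begin{equation}\label{plate}
(\Delta\varphi-w,\Delta\psi)=0\quad\text{for all }\psi\in\Ub\text{ vanishing outside }B_R(x_0).
\end{equation}
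Assume also that the traces of $v$ and $\sigma$ at $x_0$ are the limits of their means on $\Omega\cap B_r(x_0)$, which is true for a.e.\ $x_0$. Then, for every $\lambda\in\mathbb R$,
\[
|v(x_0)-\lambda\sigma(x_0)|\le C\Big(\frac{\|v-\lambda\sigma\|_R}{s(R)}+R^\beta(|\lambda|+M)\Big)\sigma(x_0).
\]
\end{theo}

\begin{proof}
\emph{Step 1: approximation at a scale $r\le R$.} Let $\chi$ be a smooth cutoff between $B_{r/2}(x_0)$ and $B_r(x_0)$. Test \eqref{plate} with $\chi^4\varphi$, and use
\[
\|\chi\nabla\varphi\|^2\le2(\chi^2|\Delta\varphi|,|\varphi|)+4\|\varphi\nabla\chi\|^2 .
\]
This gives $\|\Delta(\chi^2\varphi)\|_r\le C(r^{-2}\|\varphi\|_r+\|w\|_r)$. By Lemma \ref{iso},
\[
|v|_\W\le C(\|v\|_r+Mr^{1+\beta}).
\]
Let $v_0$ minimize $\|L_0\cdot\|_{L^2(B_1^+)}$ on $v+(Z\cap\W)$, which is possible by \eqref{flatco}. From \eqref{plate} and \eqref{pert},
\[
\Big|\int L_0v\,L_0\phi\Big|\le C(r^\alpha|v|_\W+Mr^{1+\beta})|\phi|_\W,\qquad\forall\phi\in Z\cap\W .
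\]
Taking $\phi=v-v_0$ and using $r\le Cs(r)$, we obtain
\begin{equation}\label{app}
\|v-v_0\|_{L^2(B_1^+)}\le Cr^\beta(\|v\|_r+Ms(r)).
\end{equation}

The function $tv_0$ is biharmonic, and $\mathcal Rv_0$ is a model solution. Indeed, it has the same trace as $v_0$, and \eqref{red2} gives its equation for test functions in $Z\cap\W$. Since $\mathcal Rv_0$ is harmonic, $\int\nabla\mathcal Rv_0\cdot\nabla\phi$ depends only on the trace of $\phi$. Every test function in $Z$ has the trace of one in $Z\cap\W$, namely a cutoff of its harmonic extension.

\emph{Step 2: improvement.} For $\lambda\in\mathbb R$ put
\[
E=\|v-\lambda\sigma\|_r/s(r),\qquad\delta=r^\beta(E+|\lambda|+M).
\]
By \eqref{app}, \eqref{carl} and Lemma \ref{sig0},
\[
\|v-v_0\|_{L^2(B_1^+)}\le C\delta s(r),\qquad\|v_0-\lambda\sigma_0\|_{L^2(B_1^+)}\le C(E+\delta)s(r).
\]
Note that $\mathcal R\sigma_0=\sigma_0$, and that $\sigma_0\ge c\,t\,s(r)$ in $B^+_{1/8}$ by Hopf's lemma. Apply \eqref{red1} to $v_0-\lambda\sigma_0$, and then Lemma \ref{bhp} to $h=\mathcal Rv_0-\lambda\sigma_0$ and $h_0=\sigma_0/\sigma_0(\eta_0)$. We find $\lambda'$ such that
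\[
|\lambda'-\lambda|\le C(E+\delta),\qquad|v_0-\lambda'\sigma_0|\le C(E+\delta)|\eta|^\gamma\sigma_0\quad\text{in }B^+_{1/8}.
\]
Let $\theta\le1/40$. If $r_0$ is small in terms of $\theta$, then
\[
\|\sigma_0\|_{\theta r}\le Cs(\theta r)+C_\theta r^\alpha s(r)\le 2Cs(\theta r).
\]
Hence $E':=\|v-\lambda'\sigma\|_{\theta r}/s(\theta r)$ satisfies $E'\le C\theta^\gamma E+C_\theta\delta$, with $C$ independent of $\theta$. Fix $\theta$ with $C\theta^\gamma\le1/4$, and then take $r_0$ small. We get
\[
E'\le\tfrac12E+Cr^\beta(|\lambda|+M),\qquad|\lambda'-\lambda|\le CE+Cr^\beta(|\lambda|+M).
\]

\emph{Step 3: iteration.} Starting from $\lambda_0=\lambda$, we obtain $\lambda_k$ and $E_k$ at the radii $\theta^kR$. Summing the two inequalities gives, for every $m$,
\[
\sum_{k\le m}\big(E_k+|\lambda_{k+1}-\lambda_k|\big)\le CE_0+CR^\beta\Big(\max_{k\le m}|\lambda_k|+M\Big).
\]
The maximum is at most $|\lambda|$ plus the left side. For small $r_0$ the whole series is thus bounded by $C(E_0+R^\beta(|\lambda|+M))$. So $E_k\to0$, and $\lambda_k$ has a limit $\lambda_\infty$ with $|\lambda_\infty-\lambda|$ bounded by the same quantity. Since $s\le1$, we have $\|v-\lambda_\infty\sigma\|_{\theta^kR}\to0$. Therefore $v(x_0)=\lambda_\infty\sigma(x_0)$.
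\end{proof}

\section{Existence and regularity for problem $\PP$}
\subsection{Necessary and sufficient conditions}

For $g\in\Ld$, define $\varphi_g\in\Ub$ by $(\Delta\varphi_g,\Delta\psi)=(g,\psi)$ for all $\psi\in\Ub$.

\begin{lem}\label{lower}
There are finitely many $g_1,\dots,g_m\in\Ld$ such that $\sigma\le2\sum_i|\varphi_{g_i}/e|$ a.e.\ on $\partial\Omega$.
\end{lem}

\begin{proof}
Fix $x_0\in\partial\Omega$ and a small $r$, and use the notation of Section 4. Let $\mathcal Z$ be the space of elements of $\Ub$ that vanish outside $B_{r/6}(x_0)$. By \eqref{prod}, the equation $\Delta_x\sigma=\sigma-1$ and Lemma \ref{sig0},
\[
\|L\sigma-2\partial_t\sigma_0\|_{L^2(B_1^+)}\le Cr^\alpha s(r).
\]
Here $2\partial_t\sigma_0=L_0\sigma_0$. For $e\phi\in\mathcal Z$, \eqref{red2} gives $\int L_0\sigma_0\,L_0\phi=0$, and hence
\[
\Big|\int L\sigma\,L\phi\,j\,d\eta\Big|\le Cr^\alpha s(r)|\phi|_\W .
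\]
Let $e\zeta$ be the orthogonal projection of $e\sigma$ onto $\mathcal Z$ in $\Ub$. The choice $\phi=\zeta$ and \eqref{flatco} give $\|\zeta\|_r\le Cr^\alpha s(r)$.

The orthogonal complement in $\Ub$ of $\{\varphi_g\mid g=0\text{ in }B_{r/6}(x_0)\}$ is $\mathcal Z$. So this space is dense in $\mathcal Z^\perp$, which contains $e(\sigma-\zeta)$. By Lemma \ref{iso}, some $g$ vanishing in $B_{r/6}(x_0)$ satisfies
\[
\|\varphi_g/e-\sigma\|_r\le Cr^\alpha s(r).
\]
Apply Theorem \ref{key} at the points of $\partial\Omega\cap B_{r/12}(x_0)$, with $R=r/12$, $w=0$, $M=0$, $\beta=\alpha$ and $\lambda=1$. By Harnack's inequality, the numbers $s(R)$ at these points are comparable to $s(r)$. We obtain $|\varphi_g/e-\sigma|\le Cr^\alpha\sigma$ a.e.\ on this set. Choose $r$ with $Cr^\alpha\le1/2$, and cover $\partial\Omega$ by finitely many such balls.
\end{proof}

We can now prove the main result.

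\begin{theo}\label{thex}
Let $\Omega$ be a bounded $C^{1,\alpha}$ domain in $\mathbb R^2$ or $\mathbb R^3$. The following are equivalent.
\begin{itemize}
\item[(i)] Problem $\PP$ has a solution for all data.
\item[(ii)] Problem $\PP$ has a solution for $A=-\Delta$, $\nu=1$ and all $f,z\in\Ld$.
\item[(iii)] $\varphi_g\in H^2(\Omega)$ for all $g\in\Ld$.
\item[(iv)] The infimum $\kappa(\Omega)$ is attained.
\end{itemize}
In this case $\PP$ and $\PB$ have the same solutions.
\end{theo}

\begin{proof}
Clearly (i) implies (ii).

Assume (ii), and let $g\le0$. Choose $f=-\Delta\varphi_g$ and $z=\varphi_g+g$, so that $\T(\varphi_g)=\varphi_g$. We expand $J$, as is done for sufficient conditions in \cite{CW}. For $\psi\in\Ub$,
\[
J(\psi)-J(\varphi_g)=-(g,\T(\psi)-\psi)+\tfrac12\|\T(\psi)-\varphi_g\|^2+\tfrac12\|\Delta(\psi-\varphi_g)\|^2 .
\]
All three terms are nonnegative, so $\varphi_g$ is the only solution of $\PB$. By (ii) it belongs to $\U$. Linearity gives (iii).

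Assume (iii). By Lemma \ref{solid}, $\varphi_g/e\in X$ for all $g$. Lemma \ref{lower} and solidity give $\sigma\in X$, which is (iv).

Assume (iv), and let $\varphi=ev$ solve $\PB$ for arbitrary data. By Theorem \ref{opt}, we may apply Theorem \ref{key} with $w=G\mu/\nu$, $R=r_0$ and $\lambda=0$ at almost every boundary point. Hence $|v|\le C\sigma$ on $\partial\Omega$. As $\sigma\in X$, we get $v\in X$ and $\varphi\in\U$. This proves (i) and the last assertion.
\end{proof}

\begin{theo}\label{threg}
Let $\Omega$ be as in Theorem \ref{thex}.
\begin{itemize}
\item[(i)] If $\kappa(\Omega)=0$, then for all data every solution of $\PB$ satisfies $\Delta\varphi\in\Huz$ and $\nu\Delta^2\varphi+\mu=0$.
\item[(ii)] Let $A=-\Delta$, $f=0$, $\nu>0$, and let $Gz$ be positive somewhere (for example $z=1$). If a solution $\varphi$ of $\PB$ satisfies $\Delta\varphi\in\Huz$, then $\kappa(\Omega)=0$. If also $\varphi\in\U$, then $N\in H^{1/2}(\partial\Omega)^n$.
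\end{itemize}
\end{theo}

\begin{proof}
(i) If $1\in\Xb$, then by solidity $\Xb$ contains all bounded functions of $\Hu$. Thus $\Xb=\Hu$ and $\Ub=\V$. Now \eqref{sys2} reads $\nu\Delta\varphi=G\mu$.

(ii) First, $\varphi\ne0$. To see this, choose $0\le g\in\mathscr D(\Omega)$ with $(z,Gg)>0$. Choose $\chi\in\mathscr D(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $g$. Then $\T(\tau\chi Gg)=\tau Gg$, so $J(\tau\chi Gg)<J(0)$ for small $\tau>0$.

Put $u=y-\varphi$. Since $\Delta y=\xi\in\Ld$, we have $u\in\V\subset H^2_{\rm loc}(\Omega)$. Moreover $\Delta y=0$ a.e.\ on $\{u>0\}$ and $\Delta u=0$ a.e.\ on $\{u=0\}$, so $(\Delta y,\Delta u)=0$. By \eqref{sys2}, $\mu=-\nu\Delta^2\varphi$ as distributions. Using $\Delta\varphi\in\Huz$ and \eqref{sys1}, we find
\[
0=\langle\mu,u\rangle=\nu(\nabla\Delta\varphi,\nabla u)=-\nu(\Delta\varphi,\Delta u)=\nu\|\Delta u\|^2 .
\]
So $\varphi=y$ is superharmonic and not zero, and $\varphi/e\ge c>0$. By Lemma \ref{solid}, $1\in\Xb$, and $1\in X$ if $\varphi\in\U$.
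\end{proof}

The infimum \eqref{kappa} is zero and attained exactly when $1\in X$. The two theorems therefore give the following corollary.

\begin{corol}\label{cor}
Let $\Omega$ be as in Theorem \ref{thex}.
\begin{itemize}
\item[(i)] Problem $\PP$ has a solution with $\Delta\varphi\in\Huz$ for all data if and only if $N\in H^{1/2}(\partial\Omega)^n$. This holds whenever $\alpha>1/2$.
\item[(ii)] If $\kappa(\Omega)=0$ and $N\notin H^{1/2}(\partial\Omega)^n$, then $\PP$ has no solution for any of the data in Theorem \ref{threg}(ii).
\end{itemize}
\end{corol}

\begin{rem}
When $N\in H^{1/2}(\partial\Omega)^n$, every optimal obstacle satisfies \eqref{sys1} with $0\ge\xi\in\Ld$, and $\nu\Delta^2\varphi+\mu=0$ with $\Delta\varphi\in\Huz$. This is the system of \cite[Theorem 4.3]{Gh}, after correcting the signs in its relations (3.a) and (6.a).
\end{rem}

\begin{rem}
A closed Jordan curve is a Weil--Petersson curve if and only if it is chord-arc and its unit tangent is of class $H^{1/2}$ (Bishop \cite{Bi}; see Shen and Wu \cite{SW} for unbounded curves). For a $C^{1,\alpha}$ Jordan domain, this is the condition of Corollary \ref{cor}(i).
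\end{rem}

\subsection{Examples of class $C^{1,1/2}$}

\begin{theo}\label{thexam}
For every sequence of numbers $b_k\ge0$, $k\ge1$, there are bounded simply connected planar domains $\Omega_1$ and $\Omega_2$ of class $C^{1,1/2}$ with the following properties.
\begin{itemize}
\item[(i)] The boundary of $\Omega_1$ is smooth except at one point, and $\kappa(\Omega_1)=0$. The infimum is attained if and only if $\sum b_k^2<\infty$. Inequality \eqref{coer} fails if $kb_k^2$ is unbounded.
\item[(ii)] $\kappa(\Omega_2)>0$, and the infimum is attained if and only if $\sum2^{-k}b_k^2<\infty$.
\end{itemize}
\end{theo}

\begin{proof}
As in \cite{Fi,Co}, write the increment of $vN$ as $v(x)(N(x)-N(x'))+(v(x)-v(x'))N(x')$. This shows that $v\in\Hu$ belongs to $X$ if and only if
\begin{equation}\label{weight}
\int_{\partial\Omega}v^2\omega<\infty,\qquad\text{where }\ \omega(x):=\int_{\partial\Omega}\frac{|N(x)-N(x')|^2}{|x-x'|^2}\,dx' .
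\end{equation}
Following the same papers, let $W$ have the derivative $W'(t)=\sum_{m\ge1}q^{-m}\sin(q^{2m}t)$, with $q$ large. Then $W\in C^{1,1/2}$, and
\[
\int_0^1\frac{|W'(t+\tau)-W'(t)|^2}{\tau^2}\,d\tau=\infty,\qquad\forall t\in\mathbb R .
\]
Indeed, in $L^2((q^{-2m},2q^{-2m}),\tau^{-2}d\tau)$ the increment of the $m$-th term has norm at least an absolute constant, while the other terms contribute $O(1/q)$.

Let $I_k=(2^{-k},2^{1-k})$. Multiply $W$ by a cutoff supported in $I_k$, mollify, and multiply by a constant. This produces $F_k\in\mathscr D(I_k)$ with
\[
[F_k']_{C^{0,1/2}}\le1,\qquad\int_{I_k}\int_{I_k}\frac{|F_k'(t)-F_k'(\tau)|^2}{|t-\tau|^2}\,dt\,d\tau=b_k^2 .
\]
Then $F=\sum F_k$ is of class $C^{1,1/2}$ and smooth outside $0$. Let $\chi\ge0$ be smooth and positive exactly on $(-1,0)$. We complete the graphs of $F$ and of $F+\chi W$ over $[-2,2]$ smoothly into Jordan curves. These bound $\Omega_1$ and $\Omega_2$, respectively.

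Let $\Gamma_k$ be the arc of the graph over $I_k$, and let $\Sigma\subset\partial\Omega_2$ be the arc over $(-1,0)$. The integrand defining $\omega$ is at most $C/|x-x'|$. Hence, for both domains,
\begin{equation}\label{bk}
cb_k^2\le\int_{\Gamma_k}\omega\le C(b_k^2+k2^{-k}).
\end{equation}
On $\Sigma$ we have $\omega=\infty$. On the rest of either boundary, $\omega$ has at most logarithmic singularities and is integrable.

(i) Logarithmic cutoffs give Lipschitz functions $v_k$, equal to $1$ on a disc about $0$ that contains $\Gamma_k$, with $\|v_k\|^2_{H^1(\Omega_1)}\le C/k$. Since $1-v_k\in X$, we have $\kappa(\Omega_1)=0$. By \eqref{weight} and \eqref{bk}, $1\in X$ if and only if $\sum b_k^2<\infty$.

If \eqref{coer} holds, then $\U=\Ub=\V$. Hence $X$ contains $\W$ and $H^1_0(\Omega_1)$, so $X=H^1(\Omega_1)$. The closed graph theorem gives $\int v^2\omega\le C\|v\|^2_{H^1(\Omega_1)}$. With $v=v_k$ we get $b_k^2\le C/k$.

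(ii) By \eqref{weight}, every element of $X$ vanishes on $\Sigma$. Conversely, $X$ contains all functions of $H^1(\Omega_2)$ that vanish on $\Sigma$ and near its two endpoints. Points have zero capacity, so
\[
\Xb=\{v\in H^1(\Omega_2)\mid v=0\text{ on }\Sigma\}.
\]
Thus $\kappa(\Omega_2)>0$, and $\sigma$ solves a mixed Dirichlet--Neumann problem.

Straighten the boundary near $0$ by a conformal map, which is bi-Lipschitz by Kellogg's theorem, and reflect $\sigma$ evenly across the Neumann part. We obtain a positive superharmonic function with bounded Laplacian in a slit disc, and it vanishes on the slit. Such a function is comparable to the square root of the distance to the tip along the opposite radius. Hence $\sigma$ is comparable to $2^{-k/2}$ on $\Gamma_k$ for large $k$. By \eqref{weight} and \eqref{bk}, $\sigma\in X$ if and only if $\sum2^{-k}b_k^2<\infty$.
\end{proof}

\begin{corol}
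Among planar $C^{1,1/2}$ domains that are smooth except at one point,
\begin{itemize}
\item[(i)] there is one on which $\PP$, with $A=-\Delta$, $f=0$ and $z=1$, has no solution for any $\nu>0$;
\item[(ii)] there is one on which \eqref{coer} fails, although $\PP$ has a solution with $\Delta\varphi\in\Huz$ for all data.
\end{itemize}
\end{corol}

\begin{proof}
Apply Corollary \ref{cor} to $\Omega_1$. For (i), take $b_k=1$. For (ii), take $b_k=2^{-m}$ if $k=16^m$, and $b_k=0$ otherwise.
\end{proof}

\section*{Conclusion}

On $C^{1,\alpha}$ domains in dimension two and three, existence of optimal obstacles for all data is decided by whether the infimum \eqref{kappa} is attained. The regularity $\Delta\varphi\in\Huz$ of the relaxed solutions is decided by whether it is zero. For domains that are only Lipschitz, $e$ need not be comparable to $d$, and our proofs do not apply. We leave that classification open.

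\end{document}
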